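# A Square-Root Law for One-Round Clustered Secure Aggregation of Committed Updates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clustered secure aggregation shows the server one sum per cluster so that it can resist poisoning. Against constant fractions of attackers, existing filters need clusters of constant size, whereas hiding every client needs clusters of logarithmic size. We resolve this conflict for one round of disjoint clusters with bounded weights, drawn after the updates are committed.**

**Fix a poisoner fraction δ < 1/2 and let the number of clients n grow. The critical cluster size is l\* = ln n / (2 ln(1/(1−δ))), at which only k^{1/2+o(1)} of the k clusters are free of poisoners. For any fixed γ > 0, clusters of size (1−γ)l\* let a polynomial-time server match the optimal plaintext error up to a factor depending only on γ. Honest updates are assumed bounded, and no root dataset or range proof is needed. This holds in dimension up to a small power of n; larger models incur an additional trace term. At size (1+γ)l\*, every estimator is polynomially worse.**

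**Consequently, if a fraction β of the clients colludes with the server, such a scheme can be robust without isolating any client when β < (1−δ)², and cannot when β > (1−δ)².**

***Index Terms*—Federated learning, Secure aggregation, Byzantine robustness, Deconvolution**

## I. Introduction

Secure aggregation [2] protects federated learning by revealing only a sum of model updates. This also hides poisoned updates. A lightweight remedy is to divide the n clients into k clusters of size l, reveal the cluster sums, and discard the suspicious ones [3], [5].

ClusterGuard, by Zhao et al. [1], combines this idea with key-homomorphic masks and considers two kinds of attackers. Type I attackers, a fraction β of the clients, collude with the server to learn updates. Type II attackers, a fraction δ, poison the model. For constant β and δ, its privacy theorem and its robustness assumption require, respectively,

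$$l=\Omega(\log n)\qquad\text{and}\qquad l<1/\delta .$$

These conditions are incompatible for large n. The difficulty looks inherent: one poisoner can move a cluster sum anywhere, and almost every cluster of logarithmic size contains one.

We show that the server need not find the clean clusters. If the updates are fixed before the clusters are drawn, the *distribution* of the contaminated sums still determines the honest mean to within the plaintext error. Put

$$l^*=\frac{\ln n}{2\ln\frac1{1-\delta}} .$$

Our contributions, for committed updates, fixed δ < 1/2 and large n, are as follows.

- **Optimal robustness from logarithmic clusters.** For $l\le(1-\gamma)l^*$, one round of weighted cluster sums gives squared error $O(\gamma^{-3}\frac{\delta}{1-2\delta}\sigma^2)$ in polynomial time, down to the encoding precision (Theorem 1). Here σ² is the largest eigenvalue of the honest covariance, honest updates are bounded, and the dimension is at most $n^{\gamma/30}$. Theorem 5 covers larger models and convergence.
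- **A matching converse.** With disjoint clusters of size at least $(1+\gamma)l^*$ and bounded weights, every estimator loses a polynomial factor (Theorem 2). Overlapping clusters and arbitrary non-adaptive linear measurements cannot improve the order log n (Theorem 3).
- **The boundary between the two attacker types.** For disjoint clusters with bounded weights, robustness is compatible with isolating no client if β < (1−δ)², and incompatible if β > (1−δ)² (Theorem 4).

**TABLE I. Cluster sizes covered by the robustness guarantee**

| Scheme | Cluster size | Root dataset | Inputs fixed before clustering |
|---|---|---|---|
| SHARE [3], bucketing [4] | $l<1/(2\delta)$ | No | Not needed |
| ClusterGuard [1] | $l<1/\delta$ | Yes | Not needed |
| This paper | $l\le(1-\gamma)l^*$ | No | Needed |

## II. Models and Preliminaries

### A. Federated Learning

Client u submits $x_u\in\mathbb R^d$. An *admissible input* has an unknown honest set H with $|H|\ge(1-\delta)n$ and $\|x_u\|\le1$ for $u\in H$. The other vectors are arbitrary. Define

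$$\mu=\frac1{|H|}\sum_{u\in H}x_u,\qquad \Sigma=\frac1{|H|}\sum_{u\in H}(x_u-\mu)(x_u-\mu)^\top,\qquad \sigma^2=\|\Sigma\| .$$

Vector norms are Euclidean and matrix norms are spectral. The server wants μ and does not know σ. Even with plaintext inputs, the worst-case squared error is $\Omega(\frac{\delta}{1-2\delta}\sigma^2)$ [9]. For a precision of b bits, write $\sigma_+=\max(\sigma,2^{-b})$. Running times count operations on real numbers.

### B. Clustered Designs

A *clustered design with weight bound W* is a random partition $\mathcal C_1,\dots,\mathcal C_k$ of the clients, together with weights $1\le|w_u|\le W$. It is drawn independently of the input. The server sees the design and the sums

$$Y_j=\sum_{u\in\mathcal C_j}w_ux_u .$$

Our lower bounds give the server these sums exactly. Our algorithm receives them only modulo a number $P\in[n,2n]$, with an arbitrary error of at most $2^{-b}/n$ per coordinate. It therefore tolerates wraparound caused by attackers and the rounding error of lattice-based masks.

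### C. Probabilistic Tools

Besides the inequalities of Hoeffding and Pinsker, we use four standard facts.

- **(F1)** [21] If a real function of a uniform permutation of n items changes by at most a under any transposition, it deviates from its mean by x or more with probability at most $2e^{-x^2/(2na^2)}$.
- **(F2)** [22] If $t\sim N(0,B)$, then $\|t\|^2\le\operatorname{tr}B+2\sqrt{x\|B\|\operatorname{tr}B}+2x\|B\|$ with probability at least $1-e^{-x}$.
- **(F3)** [23] Suppose independent positive semidefinite $p\times p$ matrices have norms at most R and expected sum $aI$. Their sum is singular with probability at most $pe^{-a/R}$.
- **(F4)** [24] If Γ has d rows and independent standard Gaussian entries, then $\mathbb E\|\Gamma\Sigma^{1/2}\|^2=O(d\|\Sigma\|+\operatorname{tr}\Sigma)$.

## III. Related Work

### A. Robust aggregation of federated learning

SHARE [3] and SAFELearning [5] filter cluster aggregates, and the latter hides the grouping from the clients. Bucketing [4] uses small random groups to reduce heterogeneity. FedGT [6] applies group testing to overlapping clusters with a validation set. These methods rely on finding clean groups or on having a majority of them. RADAR [7] samples projections after submission and uses a root dataset. Plaintext filtering attains dimension-free error $O(\sigma\sqrt\delta)$ for small δ [10], but reads individual updates.

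### B. Estimation from characteristic functions

The closest statistical work estimates a density from sums of a fixed number of samples, by taking a root of the empirical characteristic function [12], [13]. Choosing the root requires following a phase continuously, which modular sums do not allow. We instead divide the transforms for two cluster sizes, as in deconvolution with an estimated noise law [14].

Bahmani [15] estimates a mean robustly from its characteristic function and leaves efficient computation open. Fourier methods for the weaker mean-shift contamination model appear in [16], [17]. Those three works observe individual samples.

Our algorithm borrows three further ideas: treating a few top eigendirections by brute force [11], conditional gradient steps [19], and Lepski's selection of an unknown scale [20]. Our converse uses the classical method of matching low frequencies over a heavy-tailed baseline [18]; see also [17].

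## IV. Our Scheme

### A. Threat Model

We keep the two attacker types of [1].

1) *Type I:* a set of at most βn clients, chosen before the design, shares its inputs with an honest-but-curious server. Another client is *isolated* if all its cluster mates belong to this set, in which case its update is exposed.

2) *Type II:* at most δn clients choose arbitrary inputs. They may coordinate and may know all honest updates. They cannot change or withdraw an input once the design is drawn.

We treat the delivery of cluster sums as an ideal functionality. Section VI describes what an implementation must provide.

### B. Overview

Let $\varphi(t)=\frac1n\sum_u e^{i\langle t,x_u\rangle}$ be the characteristic function of all submitted updates. The sum of a cluster with l+1 members is distributed almost like the sum of a cluster with l members plus one random update. The ratio of the two characteristic functions is therefore approximately φ.

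Each is known to accuracy about $k^{-1/2}$, so the denominator must exceed this. With equal weights, poisoners can cancel honest phases and shrink it to $(1-2\delta)^l$. Random weights prevent cancellation and keep it near $(1-\delta)^l$. The threshold is thus $(1-\delta)^l\approx k^{-1/2}$. The remaining task is to run a robust estimator from φ alone.

Fix $\gamma\in(0,1)$ and set

$$W=\lceil16/\gamma\rceil,\quad K=\frac{W^3}{1-2\delta},\quad T=\sqrt{\delta/K},\quad \tau=T^2/40,\quad q=\lceil\ln n\rceil .$$

Let $\Lambda=(2\pi/P)\mathbb Z^d$, and let $[t]$ be the point of Λ nearest to t.

### C. Weighted Clustering

Take $k=\lceil n/(l+\frac12)\rceil$. Cut a uniformly random ordering of the clients into $k_1=n-kl$ clusters of size l+1 and $k_0=k-k_1$ clusters of size l. The first l members of each cluster receive independent weights with

$$\Pr[w=j]=\frac{2(W+1-j)}{W(W+1)},\qquad j=1,\dots,W. \tag{1}$$

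The extra member, if any, receives weight 1. Let $S_j$ be the sum of the first l weights in cluster j.

### D. Recovering the Characteristic Function

For $a\in\{0,1\}$, $t\in\Lambda$ and $\theta\in\frac{2\pi}n\{0,\dots,n-1\}$, the server can compute

$$\Psi_a(t,\theta)=\frac1{k_a}\sum_{j:\,|\mathcal C_j|=l+a}e^{i\langle t,Y_j\rangle-i\theta S_j}.$$

This depends only on $Y_j$ modulo P. Given t, the server picks the θ that maximizes $|\Psi_0(t,\theta)|$ and sets

$$\hat\varphi(t)=\Psi_1(t,\theta)/\Psi_0(t,\theta).$$

### E. Robust Aggregation

Both routines below take a guess s for $\sigma_+$.

**Direction(v, s)** estimates $\langle v,\mu\rangle$ for a unit vector v. Start with z = 0 and D = 1, and repeat

$$\rho\leftarrow\min\Big\{\frac{\pi}{2D},\frac{T}{2s}\Big\},\qquad z\leftarrow z+\frac1\rho\operatorname{Arg}\big(e^{-i\rho z}\hat\varphi([\rho v])\big),\qquad D\leftarrow\frac{\pi\delta}{\rho}.$$

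Return z after the first step with $\rho=T/(2s)$.

**Refine(c, s)** improves a rough center c. Represent each $x_u$ modulo P in $c+[-P/2,P/2)^d$, and put $z_u=(x_u-c)/s$. For a matrix A in

$$\mathcal A=\{A:\ 0\preceq A\preceq(\tau/q)I,\ \operatorname{tr}A\le\tau\},$$

define $B=A+(\tau/d)I$, the weights $\omega_u=e^{-z_u^\top Bz_u/2}$, and the moments

$$Z=\frac1n\sum_u\omega_u,\qquad M=\frac1n\sum_u\omega_uz_u,\qquad G=\frac1n\sum_u\omega_uz_uz_u^\top .$$

The server never sees $z_u$ or $\omega_u$. Lemma 3 obtains estimates $\hat Z,\hat M,\hat G$ from $\hat\varphi$. If $d\le q$, run only Step 3 with $V=\mathbb R^d$ and return y. Otherwise start from A = 0.

1. Let V be spanned by the top q eigenvectors of $\hat G$. Put $A'=(\tau/q)\Pi_V$, where $\Pi_V$ is the orthogonal projector.
2. If $\langle\hat G,A'-A\rangle\ge\tau$, replace A by $A+\frac{\tau}{4d^2}(A'-A)$ and go to Step 1.
3. Run Direction(v, s) for every v in a ½-net of the unit sphere of V. By linear programming, find $y\in V$ that minimizes the largest difference between $\langle v,y\rangle$ and the returned value.
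4. Return $y+\Pi_{V^\perp}(c+s\hat M/\hat Z)$.

### F. Putting it all Together

Let $s_j=2^{-j}$ and $c_{-1}=0$. For $j=0,\dots,b$, compute $c_j=\mathrm{Refine}(c_{j-1},s_j)$. A call that fails or exceeds the time bound of Lemma 4 returns 0.

Let $E=C_0\sqrt{K\delta}$, where $C_0$ is the absolute constant in Lemma 4. Choose the largest J such that

$$\|c_J-c_j\|\le2Es_j\quad\text{for all }j\le J. \tag{2}$$

The output $\hat\mu$ is the projection of $c_J$ onto the unit ball.

## V. Security and Convergence Analysis

All proofs are in Appendix A. Throughout, $\delta\in(0,\frac12)$ and $\gamma\in(0,1)$ are fixed, and n is sufficiently large in terms of the fixed parameters.

### A. Security Analysis

**Theorem 1 (Robustness below the threshold).** *Let $1\le l\le(1-\gamma)l^*$ and $d,b\le n^{\gamma/30}$. The scheme of Section IV runs in time polynomial in n. For every admissible input, with probability at least $1-\exp(-n^{\gamma/6})$,*

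$$\|\hat\mu-\mu\|^2\le\kappa\,\sigma_+^2,\qquad \kappa=\frac{C}{\gamma^3}\cdot\frac{\delta}{1-2\delta},$$

*where C is an absolute constant.*

**Remark.** At the largest permitted l, the expected fraction of clean clusters can be as small as $n^{-(1-\gamma)/2+o(1)}$. The error nevertheless has the optimal plaintext dependence on δ, including near δ = 1/2.

**Theorem 2 (Failure above the threshold).** *Fix $W\ge1$ and $r\in(1-\delta,1)$. There is a constant $C'$ with the following property. For every $\varepsilon\in(0,\frac18]$, every clustered design with weight bound W and every estimator, some admissible scalar input with $\sigma\le\varepsilon$ satisfies*

$$\Pr\Big[|\hat\mu-\mu|\ge\tfrac18\Big]\ \ge\ \frac12-\mathbb E\min\Big\{1,\Big(\frac{C'}{\varepsilon}\sum_jr^{2|\mathcal C_j|}\Big)^{1/2}\Big\}-o(1). \tag{3}$$

*In particular, if all clusters have size at least $(1+\gamma)l^*$, then some input with $\sigma\le n^{-\gamma/2}$ causes error at least 1/8 with probability at least $\frac12-o(1)$.*

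**Remark.** At size $(1+\gamma)l^*$ there are still about $n^{(1-\gamma)/2}$ clean clusters, so their existence is not enough. All the hard inputs have μ within 3/8 of the point 1/4. Hence a trusted reference of that accuracy does not help either.

**Theorem 3 (Arbitrary linear measurements).** *Suppose the server sees only A and Ax, where A is a random real matrix independent of the scalar inputs $x\in\mathbb R^n$. Suppose every w in the row space of A satisfies $\max_uw_u^2\le\|w\|^2/l$. If $l\ge(1+\gamma)\ln n/\delta$, then for every estimator some admissible input with σ = 0 causes error at least 1/2 with probability at least $\frac12-o(1)$.*

**Remark.** The hypothesis says that no client carries more than a 1/l share of any combination the server can form. In our design the largest share is at most $W^2/l=O(1/\log n)$, which is therefore of optimal order.

Call a sequence of designs *private* if, uniformly over Type I sets, no client is isolated with probability 1−o(1). Call it *robust* if some estimator has error $O(\sigma+1/n)$ with probability 1−o(1), uniformly over admissible scalar inputs.

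**Theorem 4 (Both attacker types).** *Fix $\beta\in(0,1)$.*

1. *If $\beta<(1-\delta)^2$, the scheme of Section IV with sufficiently small γ and $l=\lfloor(1-\gamma)l^*\rfloor$ is private and robust. With probability $1-n^{-\Omega(1)}$, every cluster has $\Omega(\log n)$ members outside the Type I set.*
2. *If $\beta>(1-\delta)^2$, no sequence of clustered designs with a fixed weight bound is both private and robust.*

**Remark.** For β = δ, the boundary is $(3-\sqrt5)/2\approx0.382$.

### B. Convergence Analysis

For a model of arbitrary dimension m, pad the updates with zeros and split them into blocks of $d=\lfloor n^{\gamma/30}\rfloor$ coordinates. Run the estimator on each block, using one design for all blocks. Clients may first apply a public random rotation, as in [25].

**Assumption 1.** The honest objective $F=\frac1{|H|}\sum_{u\in H}F_u$ is L-smooth and bounded below by $F^*$.

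**Assumption 2.** Given the current model, honest stochastic gradients are independent and unbiased, with norm at most 1 and variance at most $\sigma_c^2$. Also $\frac1{|H|}\sum_{u\in H}\|\nabla F_u-\nabla F\|^2\le\sigma_g^2$.

**Theorem 5.** *Let l and b be as in Theorem 1. For every m,*

$$\mathbb E\|\hat\mu-\mu\|^2\le\kappa\,(\operatorname{tr}\Sigma+2m4^{-b}). \tag{4}$$

*With a uniformly random rotation independent of the honest updates,*

$$\mathbb E\|\hat\mu-\mu\|^2=O\big(\kappa\,(\sigma^2+n^{-\gamma/30}\operatorname{tr}\Sigma+m4^{-b})\big). \tag{5}$$

*Under Assumptions 1 and 2, the iteration $\theta_{r+1}=\theta_r-\hat\mu_r/L$, with a fresh design in each round, satisfies*

$$\frac1R\sum_{r<R}\mathbb E\|\nabla F(\theta_r)\|^2\le\frac{2L(F(\theta_0)-F^*)}{R}+\frac{2\sigma_c^2}{|H|}+2\kappa(\sigma_g^2+\sigma_c^2+2m4^{-b}).$$

**Remark.** An error floor of order $\delta\sigma_g^2$ is unavoidable even in plaintext [4]. The convergence theorem of [1] assumes a bias bound for its filter and fewer poisoners than clusters. Here the bias bound is proved, and there may be $\Theta(k\log n)$ poisoners.

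## VI. Discussion

### A. Commitment

The order of events matters. Suppose poisoners see the design first, and each cluster is clean independently with probability α ≤ 1/2. Let all honest updates equal $a\in\{0,1\}$. Each contaminated cluster can imitate the value 1−a with probability α/(1−α), and the value 2 otherwise. The server's view is then independent of a.

Key-homomorphic masks suit the required order. A client uploads its masked update and verifiably shares its key with a committee, as in [26]. This fixes its input modulo P. The design is drawn afterwards, and the committee releases the weighted sum of the keys in each cluster. Unlike in [1], keys must be deposited before clustering, so that attackers cannot abort selectively. We do not give a new cryptographic proof for this layer.

### B. Scope

Theorem 4 concerns the isolation of a client in one round. It is not a differential privacy guarantee, and repeatedly regrouping the same slowly changing updates can expose them [8]. Our lower bounds do not cover adaptive queries, nonlinear encodings or general secure computation. For overlapping measurements we determine the order of the threshold, but not its constant.

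## VII. Evaluation

Our evaluation is analytical. Each client uploads one vector with $b+O(\log n)$ bits per coordinate and proves nothing about its range. The server learns k vectors, which is $\Theta(n/\log n)$ at the largest cluster size. It decodes them in time $m\cdot\mathrm{poly}(n)$, apart from the optional rotation. We have not optimized the polynomial or the minimum n, and we make no claim about small deployments.

## VIII. Conclusion

For one round of disjoint, boundedly weighted sums of committed updates, the threshold for robust aggregation lies at $k^{1/2+o(1)}$ clean clusters out of k. This permits clusters of logarithmic size. It also gives the boundary β = (1−δ)² for resisting both attacker types of ClusterGuard at constant rates.

## References

[1] Y. Zhao, Z. Wan, Z. Guan, G. Li, and M. Guo, "ClusterGuard: Secure clustered aggregation for federated learning with robustness," Cryptology ePrint 2024/2082.

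[2] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," ACM CCS, 2017.

[3] R. K. Velicheti, D. Xia, and O. Koyejo, "Secure Byzantine-robust distributed learning via clustering," arXiv:2110.02940.

[4] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," ICLR, 2022.

[5] Z. Zhang, J. Li, S. Yu, and C. Makaya, "SAFELearning: Secure aggregation in federated learning with backdoor detectability," IEEE TIFS, 2023.

[6] M. Xhemrishi, J. Östman, A. Wachter-Zeh, and A. Graell i Amat, "FedGT: Identification of malicious clients in federated learning with secure aggregation," IEEE TIFS, 2025.

[7] "RADAR: Bounded-leakage robust aggregation for federated learning via post-submission projection sampling," arXiv:2612.48257.

[8] J. So, R. E. Ali, B. Güler, J. Jiao, and A. S. Avestimehr, "Securing secure aggregation: Mitigating multi-round privacy leakage in federated learning," AAAI, 2023.

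[9] Y. Allouah et al., "Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity," AISTATS, 2023.

[10] I. Diakonikolas et al., "Being robust (in high dimensions) can be practical," ICML, 2017.

[11] I. Diakonikolas et al., "Robustly learning a Gaussian: Getting optimal error, efficiently," SODA, 2018.

[12] A. Meister, "Optimal convergence rates for density estimation from grouped data," Statist. Probab. Lett., 2007.

[13] C. Duval and J. Kappus, "Nonparametric adaptive estimation for grouped data," arXiv:1606.01117.

[14] M. H. Neumann, "On the effect of estimating the error density in nonparametric deconvolution," J. Nonparametr. Stat., 1997.

[15] S. Bahmani, "Nearly optimal robust mean estimation via empirical characteristic function," arXiv:2004.02287.

[16] A. Kalavasis, P. K. Kothari, S. Li, and M. Zampetakis, "Learning mixture models via efficient high-dimensional sparse Fourier transforms," arXiv:2601.05157.

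[17] I. Diakonikolas, G. Iakovidis, D. M. Kane, and S. Liu, "Sample complexity bounds for robust mean estimation with mean-shift contamination," arXiv:2602.22130.

[18] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," Ann. Statist., 1991.

[19] M. Frank and P. Wolfe, "An algorithm for quadratic programming," Naval Res. Logist. Quart., 1956.

[20] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," Theory Probab. Appl., 1990.

[21] C. McDiarmid, "On the method of bounded differences," Surveys in Combinatorics, 1989.

[22] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," Ann. Statist., 2000.

[23] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," Found. Comput. Math., 2012.

[24] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[25] A. T. Suresh, F. X. Yu, S. Kumar, and H. B. McMahan, "Distributed mean estimation with limited communication," ICML, 2017.

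[26] H. Li, H. Lin, A. Polychroniadou, and S. Tessaro, "LERNA: Secure single-server aggregation via key-homomorphic masking," Cryptology ePrint 2023/1936.

## Appendix A. Security and Convergence Analysis

### A. Proof for Theorem 1

Constants in bounds on sampling errors and running times may depend on δ and γ. Constants multiplying powers of K are absolute.

**Lemma 1.** *With probability at least $1-\exp(-n^{\gamma/5})$ over the design,*

$$|\hat\varphi(t)-\varphi(t)|\le4n^{-\gamma/8}\quad\text{for all }t\in\Lambda\text{ with }\|t\|\le T/\sigma_+ .$$

*Proof.* Let $\chi(\alpha)=\mathbb Ee^{iw\alpha}$ for the law (1), and put

$$\psi(t,\theta)=\frac1n\sum_u\chi(\langle t,x_u\rangle-\theta).$$

*Concentration.* First take the sums $Y_j$ to be exact. If a cluster's members were sampled with replacement, its term in $\Psi_a$ would have expectation $\varphi^a\psi^l$. A repeated member has probability $O(l^2/n)$. Hence $\mathbb E\Psi_a=\varphi^a\psi^l+O(l^2/n)$.

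We have $k_0,k_1\ge n/(4l)$. Attach the weights to positions in the random ordering. Given the weights, a transposition changes $\Psi_a$ by at most $4/k_a$, so (F1) applies to its real and imaginary parts. The conditional mean is an average of $k_a$ independent bounded functions of the weights, so Hoeffding's inequality applies to it. With $\epsilon=n^{-1/2+\gamma/8}$, we obtain

$$\Pr\big[|\Psi_a-\mathbb E\Psi_a|>\epsilon/2\big]\le\exp(-\Omega(n^{\gamma/4}/l^2)).$$

There are at most $n(P2^b)^d=\exp(O(n^{\gamma/15}))$ pairs $(t,\theta)$ with $\|t\|\le2^b$. The permitted errors in $Y_j$ change each such $\Psi_a$ by at most $\sqrt d/n$. Since $l=O(\log n)$, a union bound gives, with the stated probability,

$$|\Psi_a-\varphi^a\psi^l|\le\epsilon\quad\text{for all these }(t,\theta)\text{ and }a\in\{0,1\}. \tag{6}$$

*The denominator.* Fejér's identity reads

$$\Big|\sum_{j=0}^We^{ij\alpha}\Big|^2=(W+1)\big(1+W\operatorname{Re}\chi(\alpha)\big).$$

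Thus $\operatorname{Re}\chi\ge-1/W$ everywhere, which controls the poisoners. Also $\operatorname{Re}\chi(\alpha)\ge1-W^2\alpha^2/2$.

Let $\|t\|\le T/\sigma_+$, and take θ within π/n of $\langle t,\mu\rangle$ modulo 2π. The honest average of $\operatorname{Re}\chi$ is at least $1-W^2(T^2+\pi^2/n^2)/2\ge1-\delta/W$. Therefore

$$\operatorname{Re}\psi\ge1-\delta-2\delta/W\ge(1-\delta)e^{-8\delta/W}.$$

The bound on l gives $(1-\delta)^l\ge n^{-1/2+\gamma/2}$ and $\delta l\le\frac12\ln n$. It follows that

$$|\psi|^l\ge n^{-1/2+\gamma/2-4/W}\ge n^{-1/2+\gamma/4}.$$

By (6), the maximizing θ has $|\Psi_0|\ge\frac12n^{-1/2+\gamma/4}$. At that θ, (6) also gives $|\Psi_1-\varphi\Psi_0|\le2\epsilon$. Dividing proves the lemma. ∎

From now on, assume the event of Lemma 1. It holds for all frequencies simultaneously, so they may be chosen adaptively.

**Lemma 2.** *If $\sigma_+\le s\le1$, then Direction(v, s) takes $O(b+1)$ steps and has error at most $2\pi\sqrt{K\delta}\,s$.*

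*Proof.* Let $\rho\le T/(2s)$ and $t=[\rho v]$. Then $\|t-\rho v\|\le\pi\sqrt d/n$, so $\|t\|\le T/s$.

The honest average of $e^{i\langle t,x_u-\mu\rangle}$ is within $T^2/2$ of 1, since its linear term vanishes. Hence $e^{-i\langle t,\mu\rangle}\varphi(t)$ is within $\delta+T^2/2$ of $1-\delta$. The estimation and rounding errors are o(1), so

$$\big|e^{-i\rho\langle v,\mu\rangle}\hat\varphi(t)-(1-\delta)\big|\le\delta+T^2\le2\delta(1-\delta).$$

The phase of $\hat\varphi(t)$ thus differs from $\rho\langle v,\mu\rangle$ by at most $\arcsin(2\delta)\le\pi\delta<\pi/2$.

Suppose $|z-\langle v,\mu\rangle|\le D$, as holds initially. Since $\rho D\le\pi/2$, the principal argument in the update does not wrap around. The new error is at most $\pi\delta/\rho$, so the invariant is preserved. Before the last step, D shrinks by the factor 2δ < 1 each time. After it, $D=2\pi\delta s/T=2\pi\sqrt{K\delta}\,s$. ∎

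**Lemma 3.** *Let $\sigma_+\le s\le1$, $d>q$ and $A\in\mathcal A$. Every entry of Z, M and G can be estimated within $O(d^2n^{-\gamma/8})$ in polynomial time, with failure probability $\exp(-\Omega(\sqrt n))$.*

*Proof.* Put $Q=P/s\ge n$, so that $z_u\in[-Q/2,Q/2]^d$. In this proof, $[t]$ denotes rounding to $(2\pi/Q)\mathbb Z^d$. On that lattice,

$$\varphi_z(t):=\frac1n\sum_ue^{i\langle t,z_u\rangle}=e^{-i\langle t,c\rangle/s}\varphi(t/s).$$

Lemma 1 supplies this value within $4n^{-\gamma/8}$ whenever $\|t\|\le T$.

For $t\sim N(0,B)$ we have $\mathbb Ee^{i\langle t,z\rangle}=e^{-z^\top Bz/2}$. Differentiating in z shows that each desired entry equals $\mathbb E[h(t)\varphi_z(t)]$, where h is the corresponding entry of

$$1,\qquad-iB^{-1}t,\qquad B^{-1}-B^{-1}tt^\top B^{-1}.$$

Let g be h times the Gaussian density. Since $B^{-1}t\sim N(0,B^{-1})$ and $\|B^{-1}\|\le d/\tau$,

$$\mathbb E|h|^2=O(d^2),\qquad\|\partial_jg\|_{L^1}=O(d^{3/2}).$$

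*Rounding.* We claim that, for every $z\in[-Q/2,Q/2]^d$,

$$\Big|\int g(t)e^{i\langle t,z\rangle}dt-\int g(t)e^{i\langle[t],z\rangle}dt\Big|=O(d^2/\sqrt Q). \tag{7}$$

If $\|z\|_\infty\le\sqrt Q$, the phases differ by at most $\pi d/\sqrt Q$, which proves (7).

Otherwise choose j with $|z_j|>\sqrt Q$ and let $\xi=\frac{2\pi}Q\lceil\frac Q{4|z_j|}\rceil e_j$. This lattice vector satisfies $\|\xi\|=O(Q^{-1/2})$ and $|\langle\xi,z\rangle|\in[\pi/2,3\pi/2]$. Let I be either integral in (7). Substituting $t+\xi$ for t, and using $[t+\xi]=[t]+\xi$, gives

$$\sqrt2\,|I|\le|1-e^{-i\langle\xi,z\rangle}|\,|I|\le\|g-g(\cdot+\xi)\|_{L^1}=O(d^{3/2}/\sqrt Q).$$

This proves (7) in the second case.

*Truncation and sampling.* We have $\operatorname{tr}B\le2\tau$ and $\|B\|\le2\tau/q$. By (F2) with x = q, the bound $\|t\|^2\le10\tau=T^2/4$ fails with probability at most 1/n. By Cauchy–Schwarz, replacing the integrand by zero on that event costs $O(d/\sqrt n)$.

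For the remaining t we have $\|[t]\|\le T$. Using the estimate of $\varphi_z([t])$ therefore costs $O(dn^{-\gamma/8})$. The truncated integrand is bounded by $O(d^2)$. By Hoeffding's inequality, its average over n independent draws of t is within $d^2n^{-1/4}$ of its mean, with the stated probability. ∎

In particular, taking $\hat G$ real and symmetric, $\|\hat G-G\|=O(d^3n^{-\gamma/8})=o(1)$.

**Lemma 4.** *There is an absolute constant $C_0$ such that the following holds. If $\sigma_+\le s\le1$ and $\|c-\mu\|\le\sqrt q\,s$, then with probability $1-\exp(-\Omega(\sqrt n))$, Refine(c, s) runs in polynomial time and returns a point within $C_0\sqrt{K\delta}\,s$ of μ.*

*Proof.* Honest updates are their own representatives, because $\|x_u-c\|\le2+\sqrt q<P/2$. The honest $z_u$ have covariance at most I and a mean of squared norm at most q. For every $N\succeq0$, therefore,

$$\frac1{|H|}\sum_{u\in H}z_u^\top Nz_u\le\operatorname{tr}N+q\|N\|. \tag{8}$$

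If $d\le q$, only the last part of this proof is needed. Assume for now that $d>q$.

*Termination.* Regard $Z\in[0,1]$ as a function on the convex set $\mathcal A$, and put $\Delta=A'-A$. Its first derivative along Δ is $-\frac12\langle G,\Delta\rangle$. Since $\|\Delta\|\le\tau/q$, its second derivative along Δ is at most

$$\frac14\Big(\frac\tau q\Big)^2\sup_{x\ge0}x^2e^{-\tau x/(2d)}\le d^2 .$$

The nuclear norm of Δ is at most 2τ. Hence $\langle G,\Delta\rangle\ge\tau/2$ whenever Step 2 moves. Each move lowers Z by at least $\tau^2/(32d^2)$, so there are $O(d^2)$ moves.

*Variance outside V.* An attacker has $\omega_uz_u^\top Az_u\le\sup_{x\ge0}xe^{-x/2}<1$. Together with (8), this gives $\langle G,A\rangle\le\delta+2\tau$. When the loop stops, the q-th largest eigenvalue of $\hat G$ satisfies

$$\tau\lambda_q(\hat G)\le\langle\hat G,A'\rangle<\langle\hat G,A\rangle+\tau.$$

Hence $v^\top Gv\le\delta/\tau+4=O(K)$ for every unit vector $v\perp V$.

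*Mean outside V.* Let ν be the distribution with masses $\omega_u/(nZ)$. Both ν and the uniform distribution on H dominate the measure with masses $\omega_u/n$ on H. By (8) with N = B, this common measure has mass

$$1-e\ \ge\ (1-\delta)(1-2\tau)\ \ge\ 1-\tfrac32\delta\ \ge\ \tfrac14 .$$

In particular $Z\ge1/4$, so $\langle v,z_u\rangle$ has variance O(K) under ν. Its honest variance is at most 1.

By Cauchy–Schwarz, a component of mass 1−e has its mean within $\sqrt{e/(1-e)}$ standard deviations of the full mean. Apply this to the common component of both distributions. Their means differ by $O(\sqrt{K\delta})$ along every unit vector $v\perp V$.

The mean of ν is M/Z. Since $\omega_u\|z_u\|\le\sqrt{d/\tau}$, Lemma 3 gives $\|\hat M/\hat Z-M/Z\|=o(1)$. Thus the $V^\perp$ component of the output has error $O(\sqrt{K\delta}\,s)$.

*Mean inside V.* In an orthonormal basis of V, normalize the nonzero points of $(4\sqrt q)^{-1}\mathbb Z^{\dim V}$ that lie in the ball of radius 2. They form a ½-net of size $e^{O(q)}=\mathrm{poly}(n)$.

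Let $e_0=2\pi\sqrt{K\delta}\,s$. By Lemma 2, $\Pi_V\mu$ has objective value at most $e_0$ in Step 3. So $|\langle v,y-\Pi_V\mu\rangle|\le2e_0$ on the net, and $\|y-\Pi_V\mu\|\le4e_0$. ∎

*Completion of the proof.* Let $j^*$ be the last index with $s_{j^*}\ge\sigma_+$. It exists because σ ≤ 1, and it satisfies $s_{j^*}<2\sigma_+$.

We show by induction that $\|c_j-\mu\|\le Es_j$ for $j\le j^*$. Lemma 4 applies at j = 0 because $\|\mu\|\le1$. It applies at each later step because $Es_{j-1}=2Es_j\le\sqrt q\,s_j$ for large n.

Consequently $j^*$ satisfies (2), so $J\ge j^*$ and

$$\|c_J-\mu\|\le\|c_J-c_{j^*}\|+\|c_{j^*}-\mu\|\le3Es_{j^*}\le6E\sigma_+ .$$

Projection onto the unit ball cannot increase this distance. Finally, $E^2=O(\gamma^{-3}\delta/(1-2\delta))$, and the failure probabilities sum to at most $\exp(-n^{\gamma/6})$. ∎

### B. Proof for Theorem 2

In this proof a hat on a function denotes its Fourier transform. Choose $\delta'<\delta$ and η > 0 such that $r_0:=1-\delta'+2\eta<r$. All implied constants are independent of ε and of the cluster sizes.

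*Two populations.* For $a\in\{0,1\}$, let $U_a$ be the uniform density on $[a/2-\varepsilon,\,a/2+\varepsilon]$. Fix a real Schwartz function Φ with $\hat\Phi=1$ on [−1, 1]. For $\zeta\in(0,1]$, put

$$g=(U_1-U_0)*\big(\zeta\,\Phi(\zeta\,\cdot)\big).$$

Then $\int g=0$. The mean value theorem gives $|g(x)|\le C_1\zeta^2/(1+\zeta^2x^2)$, where $C_1$ depends only on Φ.

Choose $D\ge1$ with $e^{-D/W}\le\eta$, and let h be the Cauchy density of scale D/ζ. It satisfies

$$h(x)\ge\frac{\zeta}{\pi D(1+\zeta^2x^2)},\qquad\hat h(t)=e^{-D|t|/\zeta}.$$

Fix ζ so small that $|g|\le\delta'h$ and $\|g\|_{L^1}\le\eta$. Define

$$p_0=(1-\delta')U_0+\big[\delta'h+(1-\delta')g\big],\qquad p_1=(1-\delta')U_1+\big[\delta'h\big].$$

Each bracket is nonnegative and has mass δ′. In world a, draw the inputs independently from $p_a$, and call a client honest if it comes from $U_a$. With probability 1−o(1) the input is admissible. In that case $\sigma\le\varepsilon$ and $|\mu-a/2|\le1/8$.

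We have $\hat p_0-\hat p_1=(1-\delta')(\hat U_0-\hat U_1)(1-\hat\Phi(\cdot/\zeta))$. Together with the choices of D and ζ, this gives

$$\hat p_0(t)=\hat p_1(t)\ \text{ for }|t|\le\zeta,\qquad|\hat p_a(t)|\le r_0\ \text{ for }|t|\ge\zeta/W. \tag{9}$$

Also $\|p_a\|_{L^2}^2+\|xp_a\|_{L^2}^2=O(1/\varepsilon)$. By Plancherel's theorem, the same bound holds for $\|\hat p_a\|_{L^2}^2+\|\hat p_a'\|_{L^2}^2$.

*One cluster.* Fix the design and a cluster of size l. Rescale its weights so that $1/W\le|w_u|\le1$. Let $f_a$ be the density of its sum in world a, so that $\hat f_a(t)=\prod_u\hat p_a(w_ut)$. Put $\Delta=\hat f_0-\hat f_1$.

By (9), Δ vanishes for $|t|\le\zeta$, and for $|t|>\zeta$ every factor has modulus at most $r_0$. Bound l−1 factors by $r_0$, and bound the remaining factor or its derivative in $L^2$. This yields

$$\|\Delta\|_{L^2}^2=O(r_0^{2l}/\varepsilon),\qquad\|\Delta'\|_{L^2}^2=O(l^2r_0^{2l}/\varepsilon).$$

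In world 1, the first member is Cauchy with probability δ′. Given their types, the other members contribute a term bounded by l plus a Cauchy variable of scale at most lD/ζ. Their total is O(l) with probability at least 1/2. Hence $f_1(x)=\Omega(1/(l^2+x^2))$. Using Plancherel's theorem again,

$$\mathrm{KL}(f_0\|f_1)\le\int\frac{(f_0-f_1)^2}{f_1}=O\big(l^2\|\Delta\|_{L^2}^2+\|\Delta'\|_{L^2}^2\big)=O(l^2r_0^{2l}/\varepsilon)\le\frac{C'r^{2l}}\varepsilon .$$

*All clusters.* Given the design, the cluster sums are independent, so their divergences add. By Pinsker's inequality, the total variation distance between the two views is at most the expectation in (3).

On admissible inputs, the event $\hat\mu\ge1/4$ implies error at least 1/8 in world 0, and its complement implies the same in world 1. The average failure probability over the two worlds, restricted to admissible inputs, is therefore at least the right side of (3). Some fixed admissible input attains this bound.

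For the last assertion, choose r so close to 1−δ that $r^{2(1+\gamma)l^*}\le n^{-1-2\gamma/3}$, and take $\varepsilon=n^{-\gamma/2}$. Then $\varepsilon^{-1}\sum_jr^{2|\mathcal C_j|}\le n^{-\gamma/6}$. ∎

### C. Proof for Theorem 3

Let the columns of V be an orthonormal basis of the row space of A, and let $v_u^\top$ be the u-th row of V. Given A, the view is equivalent to $\sum_ux_uv_u$. We have $\sum_uv_uv_u^\top=I$. The hypothesis applied to $w=Vv_u$ gives $\|v_u\|^2\le1/l$.

Make each client an attacker independently with probability $\delta'=\delta/(1+\gamma/2)$, and let $\mathcal B$ be the set of attackers. With probability 1−o(1), $|\mathcal B|\le\delta n$. By (F3), the matrix $N=\sum_{u\in\mathcal B}v_uv_u^\top$ is singular with probability at most $ne^{-\delta'l}=o(1)$.

In world $a\in\{0,1\}$, honest clients submit a and attackers submit independent Gaussians of mean a and variance $R^2$. Given A and $\mathcal B$, the view is Gaussian with mean $a\sum_uv_u$ and covariance $R^2N$.

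If N is nonsingular, the total variation distance between these two Gaussians tends to 0 as R → ∞. By dominated convergence, for each n we can choose R so that the two worlds are at distance o(1). Comparing the estimate with 1/2 finishes the proof as before. ∎

### D. Proof for Theorem 4

*Part 1.* Since $\beta<(1-\delta)^2$, there are γ, η > 0 such that $l=\lfloor(1-\gamma)l^*\rfloor$ satisfies $\beta^l\le n^{-1-2\eta}$ for large n. Theorem 1 with $b=\lceil\log_2n\rceil$ gives robustness.

Any j specified positions in the random ordering all hold Type I clients with probability at most $\beta^j$. Thus a given cluster has at most αl other members with probability at most

$$\binom l{\lfloor\alpha l\rfloor}\beta^{\,l-\lfloor\alpha l\rfloor}.$$

Since $l=\Theta(\log n)$, this is at most $n^{-1-\eta}$ for a sufficiently small constant α > 0. A union bound over the clusters proves the claim.

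*Part 2.* Choose $r>1-\delta$ and β′ with $r^2<\beta'<\beta$. Put each client in the Type I set independently with probability β′. This set has size at most βn with probability 1−o(1).

Given the design, cluster j isolates a client with probability at least $(1-\beta')\beta'^{|\mathcal C_j|}$, independently of the other clusters. Privacy therefore implies

$$\mathbb E\exp\Big(-(1-\beta')\sum_j\beta'^{|\mathcal C_j|}\Big)\to1 .$$

Hence $\sum_jr^{2|\mathcal C_j|}\to0$ in probability. For every fixed $\varepsilon\in(0,\frac18]$, Theorem 2 now gives inputs with $\sigma\le\varepsilon$ on which the error is at least 1/8 with probability at least ½−o(1). Since ε is arbitrary, no bound $O(\sigma+1/n)$ can hold. ∎

### E. Proof for Theorem 5

Let $\Sigma_j$ be the honest covariance in block j. The squared error in a block is always at most 4, and $4\exp(-n^{\gamma/6})\le\kappa4^{-b}$. There are at most m blocks, so Theorem 1 gives

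$$\mathbb E\|\hat\mu-\mu\|^2\le\kappa\Big(\sum_j\mathbb E\|\Sigma_j\|+2m4^{-b}\Big).$$

Since $\sum_j\|\Sigma_j\|\le\operatorname{tr}\Sigma$, this proves (4).

For (5), let m′ be the padded dimension. After rotation, $\Sigma_j=O\Sigma O^\top$, where O is a uniformly random $d\times m'$ matrix with orthonormal rows. A standard Gaussian matrix of this shape factors as $\Gamma=N^{1/2}O$, where $N=\Gamma\Gamma^\top$ is independent of O. By symmetry, $\mathbb EN^{1/2}=aI$ for some a.

Hölder's inequality gives

$$\mathbb E\operatorname{tr}N\le(\mathbb E\operatorname{tr}N^{1/2})^{2/3}(\mathbb E\operatorname{tr}N^2)^{1/3}.$$

Here $\mathbb E\operatorname{tr}N=dm'$ and $\mathbb E\operatorname{tr}N^2=dm'(m'+d+1)\le3dm'^2$, so $a^2\ge m'/3$. By Jensen's inequality and (F4),

$$\mathbb E\|\Sigma_j\|\le\frac3{m'}\,\mathbb E\|\Gamma\Sigma^{1/2}\|^2=O\Big(\frac{d\sigma^2+\operatorname{tr}\Sigma}{m'}\Big).$$

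Summing over the m′/d blocks proves (5).

Finally, smoothness gives

$$F(\theta_{r+1})\le F(\theta_r)-\frac1{2L}\|\nabla F(\theta_r)\|^2+\frac1{2L}\|\hat\mu_r-\nabla F(\theta_r)\|^2 .$$

Assumption 2 gives $\mathbb E\operatorname{tr}\Sigma\le\sigma_g^2+\sigma_c^2$ and $\mathbb E\|\mu-\nabla F(\theta_r)\|^2\le\sigma_c^2/|H|$. Combining these with (4),

$$\mathbb E\|\hat\mu_r-\nabla F(\theta_r)\|^2\le\frac{2\sigma_c^2}{|H|}+2\kappa(\sigma_g^2+\sigma_c^2+2m4^{-b}).$$

Summing over r < R and using $F\ge F^*$ proves the convergence bound. ∎
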